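# A Short Proof of the Local Risk Bound for Chance Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning under a chance constraint is difficult because all branches of a policy share one allowance for failure. Ayton and Williams (2018) showed that the constraint can be enforced by testing state histories one at a time, even when the allowance is a concave nondecreasing function of expected reward. Their proof rests on two inductive lemmas and a pair of recursions. In this paper we give a one-paragraph proof of the full theorem that uses no lemmas or recursions. We condition each transition on being safe, a standard device in simulation, and subtract the original probability of each history from its new one. The differences are exactly the terms of the expected sequence execution risk, and they add up to the probability of failure.

## 1. Introduction

Markov Decision Processes (MDPs) model an agent that collects reward through actions with random outcomes. When some outcomes end the mission, a Chance Constrained MDP (CCMDP) also limits the probability of reaching them. That limit concerns the whole policy, whereas tree search examines one history at a time.

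The Vulcan algorithm of Ayton and Williams (2018) resolves this mismatch by giving each history a score, its *sequence execution risk*. Their main theorem states that a bound on this score along every reachable history implies the chance constraint. Nearly all of their proof is spent showing that the mean score equals the probability of failure.

In this paper we obtain that equality by a single subtraction. The complete proof of the theorem is in Section 6.2.

## 2. Motivating Scenario

Suppose a vehicle makes two moves. The first destroys it with probability 0.1, and otherwise takes it left or right with equal probability. The second has one safe outcome, and fails with probability 0 on the left and 0.2 on the right. The two safe histories have probabilities 0.45 and 0.36, so the mission fails with probability 0.19.

Now simulate the mission with every move conditioned on being safe. Each history then has probability 0.5. The gains, 0.05 and 0.14, must total 0.19, because they are the probability that used to belong to failure. The *relative* gains, $0.05/0.45$ and $0.14/0.36$, are the sequence execution risks of the two histories. The general proof is this same calculation.

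## 3. Problem Statement

We work in the model of Ayton and Williams. A CCMDP has states $\mathcal S$, safe states $\mathcal C\subseteq\mathcal S$, actions $\mathcal A$, discrete transition probabilities $T(s,a,s')$, a start state $s_0\in\mathcal C$, and a horizon $n$. A policy $\pi$ selects each action from the history so far. Execution ends after $n$ actions, or on entering a state outside $\mathcal C$, which is a *failure*.

Fix $\pi$, and let $H$ be the random history $(s_0,a_0,s_1,\dots)$ of a complete execution. We use the following notation.

- $p(h)=\prod_t T(s_t,a_t,s_{t+1})$ is the probability of a history $h$ whose actions follow $\pi$. Such a history is *reachable* if $p(h)>0$, and *safe* if all its states lie in $\mathcal C$.
- $g(h)$ is the total discounted reward along $h$.
- $er(s_0,\pi)$, the *execution risk*, is the probability that $H$ is not safe.
- $r(s,a)$ is the probability that action $a$ fails immediately from $s$, so that

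$$
1-r(s,a)=\sum_{s'\in\mathcal C}T(s,a,s'). \tag{1}
$$

For a concave nondecreasing *risk bounding function* $\Delta$, the chance constraint to be established is

$$
er(s_0,\pi)\le\Delta\big(\mathbb E[g(H)]\big).
$$

We allow $\Delta$ to be real valued on any interval containing the arguments at which it is evaluated. This includes the original setting $\Delta:\mathbb R\to[0,1]$, where concavity in fact forces $\Delta$ to be constant. It also includes the linear bounds used in the original experiments. Expectations that appear as arguments of $\Delta$ are taken to be finite.

## 4. Overview of Approach

We compare two sets of weights on the safe histories. Under the true dynamics their total is $1-er(s_0,\pi)$. When each step is conditioned on being safe, their total is $1$. The execution risk is therefore the sum of the differences, history by history. That sum is the expected sequence execution risk, and Jensen's inequality finishes the proof.

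## 5. Related Work

### 5.1 Execution Risk and Local Constraints

Santana, Thiébaux, and Williams (2016) compute execution risk by a backward recursion. Ayton and Williams (2018), to whom sequence execution risk and Theorem 1 are due, argue in the same style. Their Lemma 1 establishes a normalization identity by induction. Their Lemma 2 derives a recursion for sequence execution risk and matches it to the recursion for execution risk in a second induction, applying Lemma 1 at each step.

We need only the time-zero cases of these two identities, and we prove both directly. The first says that the probabilities of the outcomes of one experiment sum to one. The second then takes one subtraction. Our concluding use of Jensen's inequality is the same as theirs.

Ayton, Williams, and Camilli (2019) and Ayton (2022) go on to study risk-bounded adaptive sampling. We have not examined the full texts of those two works. The 2018 argument is the only earlier proof of the theorem known to us.

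### 5.2 Conditioning on One-Step Survival

Sampling only the moves that survive, and correcting by a product of weights, is an old idea. Rosenbluth and Rosenbluth (1955) used it for self-avoiding walks. Glasserman and Staum (2001) developed it for barrier options, in essentially the form needed here. We borrow this construction but require no theorem about it. Our contribution is the observation that sequence execution risk is the likelihood ratio of the conditioned process to the true one, minus one.

## 6. Local Constraints for Risk Bounding

In this section we define the score, prove the theorem, and discuss its scope.

### 6.1 Definition of Sequence Execution Risk

For a safe history $h$ with $n$ actions, let

$$
w(h)=\prod_{t=0}^{n-1}\big(1-r(s_t,a_t)\big),
\qquad
ser(h)=\frac{1-w(h)}{w(h)}=\frac1{w(h)}-1. \tag{2}
$$

For a history that fails, let $ser(h)=0$.

The original definition and proof divide by $1-r$. They thus presuppose that $r<1$ for each action that $\pi$ takes after a reachable safe history, and we adopt the same convention. Section 6.3 shows that the theorem is false without it.

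### 6.2 Local Constraint and Proof

**Theorem 1** (Ayton & Williams, 2018). *Let $\Delta$ be concave and nondecreasing, and let $f$ be a real function of histories with $\mathbb E[f(H)]\le\mathbb E[g(H)]$. If every complete history $h$ reachable under $\pi$ satisfies*

$$
ser(h)\le\Delta\big(f(h)\big),
$$

*then*

$$
er(s_0,\pi)\le\Delta\big(\mathbb E[g(H)]\big).
$$

*Proof.* Let $B$ be the set of reachable safe histories with $n$ actions. Run $\pi$ for $n$ steps with each transition conditioned on being safe: from $s$ under $a$, move to $s'\in\mathcal C$ with probability $T(s,a,s')/(1-r(s,a))$. This is a probability distribution by eq. 1. The run always yields a member of $B$, and multiplying its transition probabilities shows that it yields $h$ with probability $p(h)/w(h)$. Hence $\sum_{h\in B}p(h)/w(h)=1$, and by eq. 2,

$$
er(s_0,\pi)
=1-\sum_{h\in B}p(h)
=\sum_{h\in B}p(h)\left(\frac1{w(h)}-1\right)
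=\mathbb E[ser(H)].
$$

The hypothesis, Jensen's inequality, and the monotonicity of $\Delta$ now give, in that order,

$$
\mathbb E[ser(H)]
\le\mathbb E\big[\Delta(f(H))\big]
\le\Delta\big(\mathbb E[f(H)]\big)
\le\Delta\big(\mathbb E[g(H)]\big). \qquad\blacksquare
$$

### 6.3 Scope of the Argument

The following remarks are not needed for Theorem 1.

**Randomized policies.** If $\pi$ randomizes over a discrete set of actions, its action probabilities enter the true run and the conditioned run as identical factors. The conditioned run still yields $h$ with probability $p(h)/w(h)$, so the proof is unchanged.

**Incomplete policies.** An interrupted search returns a policy tree whose leaves lie at different depths. Take $B$ to be the reachable safe leaves, and compute $w$, $f$, and $g$ up to the leaf. Stopping both runs at the leaves, the same proof bounds the probability of failure within that tree.

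**Actions that fail with certainty.** Suppose we permit $r=1$ and still assign $ser=0$ to all failing histories. Take $n=1$, one action that always fails, $f=g=0$, and $\Delta\equiv1/2$. The local constraint holds, but $er(s_0,\pi)=1$. The convention of Section 6.1 therefore cannot be dropped.

The proof gives the exact correction for this case. Halt the conditioned run whenever it selects an action with $r=1$, and let $d$ be the probability of halting. Then $\sum_{h\in B}p(h)/w(h)=1-d$, and the same subtraction gives

$$
er(s_0,\pi)=\mathbb E[ser(H)]+d.
$$

A planner that discards actions with $r=1$ has $d=0$ and keeps the guarantee.

## 7. Conclusions

In this paper we proved the local constraint theorem of Ayton and Williams by comparing a CCMDP with a copy whose transitions are conditioned on being safe. The sequence execution risk of a safe history is its relative gain in probability under this conditioning, and the total probability gained is the probability of failure. This observation replaces both inductions and both recursions in the original proof, and it applies equally to randomized and incomplete policies.
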